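\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dive}{\mathrm{div}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dk}{\mathbf{d}_1}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\title{Uniqueness implies regularity in potential mean field game systems}
\author{Claude}
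\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider second order potential mean field games on the torus, with smooth data, a uniformly convex Hamiltonian and no monotonicity. We prove that a minimizer of the potential starting from a measure with full support is stable as soon as minimizers are unique for all nearby initial conditions. It follows that the master equation has a classical solution near such measures if and only if the mean field game system is uniquely solvable from them. It also follows that uniqueness for all initial conditions implies the convergence of closed-loop Nash equilibria with controls in a large ball. Finally, near a density bounded below, the value function restricted to sufficiently many Fourier modes is exactly that of a smooth finite dimensional problem in the calculus of variations.
\end{abstract}

\section{Introduction}

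Mean field games (MFG) describe the equilibria of differential games with a continuum of small players. Much of the theory needs more than a unique equilibrium: it needs an equilibrium which depends smoothly on the initial distribution, that is, a classical solution of the master equation. The two properties are usually derived from the same structural assumption, the second at a much higher cost. We show here that, for potential games and at distributions with full support, the second is a consequence of the first.

The theory originates in the works of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}. We study the system
\begin{equation}\label{MFG}
\left\{\begin{array}{l}
-\partial_t u-\Delta u+H(x,Du)=f(x,m(t))\quad\text{in }\T^d\times(t_0,T),\\
\partial_t m-\Delta m-\dive(mD_pH(x,Du))=0\quad\text{in }\T^d\times(t_0,T),\\
m(t_0)=m_0,\qquad u(x,T)=g(x,m(T)),
\end{array}\right.
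\end{equation}
where $u$ is the value function of a typical player and $m(t)$ is the distribution of the population. Throughout, $H$ is smooth and uniformly convex, the couplings $f,g$ are smooth and nonlocal, and there is no common noise. The game is \emph{potential} if $f,g$ are the derivatives of functions $F,G$ of the measure. Then the minimizers of
$$
J(m,\alpha)=\int_{t_0}^T\Big(\int_{\T^d}L(x,\alpha)\,dm(t)+F(m(t))\Big)dt+G(m(T)),
$$
under the constraint $\partial_tm-\Delta m+\dive(m\alpha)=0$, $m(t_0)=m_0$, solve \eqref{MFG}. We denote the minimum by $V(t_0,m_0)$.

Global classical solutions of the master equation are known under Lasry--Lions monotonicity \cite{CDLL}, displacement monotonicity \cite{GM,GMMZ} and anti-monotonicity \cite{MZ}. These conditions are only sufficient. For general potential games, Cecchin and Delarue \cite{CD} built weak solutions. Briani and Cardaliaguet \cite{BC} called a solution of \eqref{MFG} \emph{stable} when the linearized system has no nontrivial solution, and proved that a minimizer of $J$ becomes unique and stable immediately after the initial time. Cardaliaguet and Souganidis \cite{CS} went on to show that the set $\cO$ of initial conditions with a unique and stable minimizer is open and dense, and that $V$ is regular there. Recent sharp convergence rates \cite{CJMS} and selection results \cite{DJS} hold in $\cO$. In all these works on $\cO$, stability is a requirement which comes on top of uniqueness.

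\bigskip

Our first main result (Theorem \ref{thm:main}) removes this requirement. Near measures with full support and at times in $(0,T)$, the complement of $\cO$ is the closure of the set of smooth positive densities with several minimizers. Moreover, on compact sets of such measures, the second derivative of $V$ in the measure is bounded by a constant times one plus the inverse of the distance to this set. In particular, if $V$ is differentiable near such a point, it is $C^\infty$ there. Two examples show that the assumptions are needed. In both, \eqref{MFG} has exactly one solution for every initial condition, and one of these solutions is unstable. The first game is potential and the instability occurs at a Dirac mass. The second is not potential and the instability occurs at the uniform density.

This gives a necessary and sufficient condition for the classical solvability of the master equation of a potential game (Theorem \ref{thm:equiv}). A classical solution exists near the measures with full support if and only if \eqref{MFG} is uniquely solvable from each of them. It is even enough that $J$ have a single minimizer at each smooth positive density: no other equilibrium can then exist at measures with full support. We also obtain a result on the convergence problem (Theorem \ref{thm:nash}). In a potential game, if \eqref{MFG} has a unique solution for every initial condition, then all closed-loop approximate Nash equilibria of the $N$-player games, with controls in a large ball, converge to it. Lacker \cite{La} reaches this conclusion under uniqueness in the larger class of weak (random) equilibria. We show that this stronger uniqueness is automatic.

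Our second main result (Theorem \ref{thm:red}) describes $V$ when uniqueness fails. Freeze the high Fourier modes of a density bounded below. As a function of time and of the first modes, $V$ solves a \emph{closed} finite dimensional Hamilton--Jacobi equation. Its Hamiltonian is uniformly convex, and differs from the Galerkin one by a term which decays faster than any power of the number of modes. Locally, this function is exactly the value of a Bolza problem with smooth data. The minimizers of the two problems are in bijection, and unstable minimizers correspond to conjugate points. Fourier truncations were used in \cite{CD}, where the equation holds up to an error.

\bigskip

In finite dimension it is classical that conjugate points lie in the closure of the set of nonuniqueness: see Bishop \cite{Bi} and Cannarsa and Sinestrari \cite[Chapter 6]{CaSi}. The usual proof prolongs an optimal arc backward past the conjugate point. This is impossible for the Kolmogorov equation, and the statement is indeed false at Dirac masses. Instead, we add a finite rank penalty to the terminal cost and write $V$ as the lower envelope of a finite dimensional family of classical solutions. The construction is in the spirit of the reduction of Amann and Zehnder \cite{AZ} and of the determining modes of Foias and Prodi \cite{FP}. It rests on the idea, due to Briani and Cardaliaguet, of applying the Lions--Malgrange method \cite{LM,CT} to the MFG system. We use this method at both ends of the time interval. The function $\sigma$ of Section \ref{sec:main} plays the role of the distance to the cut locus studied in \cite{IT,LN}.

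\bigskip

Section \ref{sec:basic} contains the assumptions and some facts valid for all games. The envelope is built in Section \ref{sec:pot}. Section \ref{sec:main} is devoted to the first main result and to the examples, and Section \ref{sec:red} to the finite dimensional reduction. The master equation and the $N$-player games are treated in Section \ref{sec:app}. The Appendix contains the unique continuation theorem.

\section{Assumptions and basic results on MFG systems}\label{sec:basic}

\subsection{Notation and assumptions}

Let $\cP$ be the set of probability measures on $\T^d=\R^d/\mathbb{Z}^d$, with the Monge--Kantorovich distance $\dk$, and let $\cP_+$ be the subset of measures with full support. The distance between initial conditions $z=(t,m)$ and $z'=(t',m')$ is $|t-t'|+\dk(m,m')$. We write $H^r$ for the Sobolev spaces on $\T^d$, $H^{-r}_0$ for the distributions in $H^{-r}$ with zero mass, and $\la\cdot,\cdot\ra$ for the duality pairing.

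We fix an integer $s>d/2+2$. Then $\cP$ is a compact subset of $H^{-s}$, and the two topologies agree on it. The Fr\'echet derivative in $H^{-s}$, that is the flat derivative, is denoted by $\partial_m$. We do not normalize it, which only changes $u$ by a function of time. A map on an open subset of $(0,T)\times\cP$ is \emph{smooth} if, for every such $s$, it is locally the restriction of a $C^\infty$ map on an open subset of $\R\times H^{-s}$. For function-valued maps the target space is $H^{s+1}$.

\medskip
\noindent{\bf Assumptions.} We always suppose the following.
\begin{itemize}
\item $H\in C^\infty(\T^d\times\R^d)$, $C^{-1}I_d\le D^2_{pp}H\le CI_d$ and $|D_xH(x,p)|\le C(1+|p|)$. We set $L(x,\alpha)=\sup_p\{-\alpha\cdot p-H(x,p)\}$.
\item The maps $m\mapsto f(\cdot,m)$ and $m\mapsto g(\cdot,m)$ are defined on distributions, and are $C^\infty$ from $H^{-r}$ to $H^r$ for every $r\ge0$.
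\end{itemize}
The game is potential if $f=\partial_mF$ and $g=\partial_mG$, where $F,G$ are $C^\infty$ on every $H^{-r}$. Examples are smooth pair interactions, smooth functions of finitely many smooth moments, and $\int\Psi(x,\varrho*m(x))dx$ with $\Psi,\varrho$ smooth.

\subsection{The MFG system}

For $(t_0,m_0)\in[0,T)\times\cP$, system \eqref{MFG} has solutions, with $m\in C([t_0,T];\cP)$. By the maximum principle and parabolic regularity, all space derivatives of $u$ and $\partial_tu$ are bounded, and $m$ is $1/2$-H\"older for $\dk$. These bounds are uniform over all initial conditions and all solutions (see \cite{CDLL}, \cite[Lemma 1.3]{CS}).

\begin{Definition}[\cite{BC}]
A solution $(u,m)$ is stable if $(0,0)$ is the only solution in $C([t_0,T];H^{s+1}\times H^{-s})$ of
\begin{equation}\label{LS}
\left\{\begin{array}{l}
-\partial_tv-\Delta v+D_pH(x,Du)\cdot Dv=\partial_mf(x,m)\mu,\\
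\partial_t\mu-\Delta\mu-\dive(\mu D_pH(x,Du))-\dive(mD^2_{pp}H(x,Du)Dv)=0,\\
\mu(t_0)=0,\qquad v(T)=\partial_mg(\cdot,m(T))\mu(T).
\end{array}\right.
\end{equation}
\end{Definition}

In \eqref{LS}, $v$ is automatically smooth in space, so the notion does not depend on $s$.

Set $\tau=T-t_0$ and rescale $[t_0,T]$ to $[0,1]$. In the space $\cX=C([0,1];H^{s+1}\times H^{-s})$, system \eqref{MFG} reads $W=\cK(W,z)$, where $W=(u,m)$, $z=(t_0,m_0)$ and
$$
\cK(W,z)(r)=\begin{pmatrix}
e^{\tau(1-r)\Delta}g(m(1))+\tau\int_r^1e^{\tau(r'-r)\Delta}\big[f(m)-H(\cdot,Du)\big](r')\,dr'\\[1mm]
e^{\tau r\Delta}m_0+\tau\int_0^re^{\tau(r-r')\Delta}\dive\big(mD_pH(\cdot,Du)\big)(r')\,dr'
\end{pmatrix}.
$$

\begin{Lemma}\label{lem:K}
The map $\cK$ is $C^\infty$ on $\cX\times(-\infty,T)\times H^{-s}$ and $D_W\cK$ is compact. A solution is stable if and only if $I-D_W\cK$ is invertible. For $\delta>0$, the set of pairs $(z,W)$ with $z\in[0,T-\delta]\times\cP$ and $W=\cK(W,z)$ is compact. The same holds if $g$ depends smoothly on a parameter ranging in a compact subset of $\R^k$.
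\end{Lemma}

\begin{proof}
The space $H^s$ is an algebra which acts on $H^{-s}$, and $u\mapsto(H,D_pH)(\cdot,Du)$ is $C^\infty$ from $H^{s+1}$ to $H^s$. For $0\le\theta<2$, the norm of $\partial^j_\tau e^{\tau r\Delta}$ from $H^a$ to $H^{a+\theta}$ is at most $C_jr^{-\theta/2}$, locally uniformly in $\tau>0$. Hence $\cK$ is $C^\infty$.

The Duhamel terms in $D_W\cK$ are bounded with half a derivative to spare, and are H\"older in time. The operator $\partial_mg$ is smoothing. So $D_W\cK$ is compact, and the second claim is the Fredholm alternative. The third follows from the uniform bounds above.
\end{proof}

For a solution of the linearized system with $\mu(t_0)=\mu_0$, or for the difference of two solutions of \eqref{MFG}, the same formulas give
$$
\sup_t\|v\|_{H^{s+1}}\le C\sup_t\|\mu\|_{H^{-s}},\qquad \sup_t\|\mu\|_{H^{-s}}\le C\|\mu_0\|_{H^{-s}}+C\sqrt\tau\sup_t\|v\|_{H^{s+1}}.
$$
So, when $\tau$ is small, the solution of \eqref{MFG} is unique and stable, and
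\begin{equation}\label{short}
\sup_t\|v(t)\|_{H^{s+1}}\le C\|\mu_0\|_{H^{-s}}.
\end{equation}

The next statement extends \cite[Proposition 2.1]{BC} to arbitrary initial measures and to the terminal time.

\begin{Proposition}\label{prop:UC}
Let $(v,\mu)$ be the difference of two solutions of \eqref{MFG}, possibly with different couplings $g$. Alternatively, let it solve the two equations of \eqref{LS}, with $v(T)$ smooth. If $(Dv,\mu)$ vanishes at $t_0$ or at $T$, then it vanishes on $[t_0,T]$.
\end{Proposition}

\begin{proof}
Let $r=s+2$. In both cases $v$ is smooth in space, and
\begin{align*}
\|(\partial_t+\Delta)Dv\|_{H^r}&\le C(\|Dv\|_{H^{r+1}}+\|\mu\|_{H^{-r}}),\\
\|(\partial_t-\Delta)\mu\|_{H^{-r}}&\le C(\|\mu\|_{H^{1-r}}+\|Dv\|_\infty).
\end{align*}
We apply Theorem \ref{thm:UC} to $(Dv,\mu)$ in $(H^r)^d\times H^{-r}$, with $\cA=\mathrm{diag}(\Delta,-\Delta)$.
\end{proof}

Let $(\phi_j)_{j\ge1}$ be the real trigonometric basis of the functions with zero mean. We set $P_km=(\la\phi_j,m\ra)_{j\le k}\in\R^k$.

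\begin{Lemma}\label{lem:sep}
For each compact interval $I\subset(0,T)$ there is $k$ with the following properties. Two solutions of \eqref{MFG} with the same initial condition in $I\times\cP$ and the same $P_km(T)$ coincide. A solution of \eqref{LS} around any such solution vanishes if $P_k\mu(T)=0$.
\end{Lemma}

\begin{proof}
Otherwise, for arbitrarily large $k$, there are $z_k$, solutions $W_k,W_k'$ and $Z_k=(v_k,\mu_k)$ such that $\|Z_k\|_\cX=1$, $P_k\mu_k(T)=0$ and
$$
Z_k=B_kZ_k,\qquad B_k=\int_0^1D_W\cK(W_k'+\theta(W_k-W_k'),z_k)\,d\theta.
$$
Here either $Z_k$ is a multiple of $W_k-W_k'$, or $W_k=W_k'$. Along a subsequence, $(z_k,W_k,W_k')\to(z,W,W')$, and $B_k$ converges in norm to a compact operator. Along a further subsequence, $Z_k$ thus converges to some $Z=(v,\mu)\ne0$ with $\mu(T)=0$.

If $W\ne W'$, then $Z$ is a multiple of $W-W'$. If $W=W'$, it solves \eqref{LS}. In both cases the terminal condition gives $v(T)=0$. By Proposition \ref{prop:UC}, $(Dv,\mu)=0$. Then $v=0$ by the first equation, a contradiction.
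\end{proof}

\section{Potential MFG systems}\label{sec:pot}

From now on the game is potential, except in Proposition \ref{prop:ex2}.

\subsection{Minimizers of the potential}

We use the following standard facts (\cite[Section 3.1]{BC}, \cite[Section 1]{CS}). For every $(t_0,m_0)\in[0,T)\times\cP$, the functional $J$ has a minimizer. Each minimizer has the form $\alpha=-D_pH(x,Du)$ with $(u,m)$ a solution of \eqref{MFG}, and we identify it with $(u,m)$. Restrictions of minimizers to later time intervals are minimizers. The function $V$ is continuous on $[0,T]\times\cP$, with $V(T,\cdot)=G$, so limits of minimizers are minimizers. We set
\begin{align*}
\cO&=\{z\in(0,T)\times\cP:\ \text{the minimizer is unique and stable}\},\\
\Sigma&=\{(t,m)\in(0,T)\times\cP:\ m\text{ has a smooth positive density and there are several minimizers}\}.
\end{align*}
For $(t,m)\in\cO$, we let $U(t,\cdot,m)=u(\cdot,t)$ be the initial value of the minimizer. Finally we define
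$$
\cH(m,q)=\int_{\T^d}\big(-\Delta q+H(x,Dq)\big)\,dm-F(m),\qquad q\in C^2(\T^d).
$$

\subsection{The value function as an envelope of classical solutions}

Fix a compact interval $I\subset(0,T)$. Let $k$ be given by Lemma \ref{lem:sep}, and write $P=P_k$. For $y\in\R^k$, the \emph{penalized problem} is the one with terminal cost
$$
G_y(m)=G(m)+\tfrac12|Pm-y|^2.
$$

\begin{Proposition}\label{prop:env}
Let $z_0\in I\times\cP$, and let $Y_0$ be the compact set of the points $Pm(T)$, where $(u,m)$ is a minimizer from $z_0$. There are an open neighborhood $\cN$ of $z_0$ in $\R\times H^{-s}$, a bounded open set $Y\supset Y_0$, and $C^\infty$ maps $W:\cN\times Y\to\cX$ and $\Phi:\cN\times Y\to\R$, with the following properties. Let $z=(t,m)\in\cN$ with $m\in\cP$, and let $\bar u(z,y)$ be the initial value of the first component of $W(z,y)$.
\begin{itemize}
\item[(i)] For $y\in Y$, the penalized problem has value $\Phi(z,y)$. Its only minimizer is $W(z,y)$, and
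$$
\partial_m\Phi=\bar u,\qquad \partial_t\Phi=\cH(m,\bar u).
$$
\item[(ii)] $V(z)=\min_Y\Phi(z,\cdot)$, and $W(z,\cdot)$ is a bijection from the minimum points onto the minimizers of $J$. These points approach $Y_0$ as $z\to z_0$. At such a point, $W(z,y)$ is stable for the original problem if and only if $D^2_{yy}\Phi(z,y)$ is invertible.
\item[(iii)] The map $y\mapsto D\bar u(z,y)$ is an injective immersion.
\end{itemize}
Moreover, $\bar u$ and its $y$-derivatives are continuous in such $(z,y)$ with values in every $H^r$.
\end{Proposition}

\begin{proof}
\emph{Step 1: the penalized problem at $z_0$.} Let $(u,m)$ be a minimizer from $z_0$ and $y=Pm(T)$. The minimizers of the penalized problem are the minimizers of $J$ with terminal moments $y$. By Lemma \ref{lem:sep}, $(u,m)$ is the only one.

We claim that it is stable for the penalized problem. Let $(v,\mu)$ solve the linearized penalized system, and set
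$$
\mathcal Q=\int_{t_0}^T\Big(\int D^2_{pp}H(x,Du)Dv\cdot Dv\,dm+\partial_m^2F(m)(\mu,\mu)\Big)dt+\partial_m^2G(m(T))(\mu(T),\mu(T)).
$$
Integrating $\frac d{dt}\la v,\mu\ra$ gives $\mathcal Q+|P\mu(T)|^2=0$. On the other hand, let $m_\ep=m+\ep\mu+o(\ep)$ be the flow driven by $\alpha_\ep=-D_pH(x,Du+\ep Dv)$. Integrating $\frac d{dt}\la u,m_\ep\ra$ gives
\begin{align*}
J(m_\ep,\alpha_\ep)-V(z_0)={}&\int_{t_0}^T\!\!\int\big(L(x,\alpha_\ep)+\alpha_\ep\cdot Du+H(x,Du)\big)dm_\ep\,dt\\
&+\int_{t_0}^T\big(F(m_\ep)-F(m)-\la f(m),m_\ep-m\ra\big)dt\\
&+\big(G(m_\ep)-G(m)-\la g(m),m_\ep-m\ra\big)(T)\;=\;\tfrac12\ep^2\mathcal Q+o(\ep^2).
\end{align*}
So $\mathcal Q\ge0$, and therefore $P\mu(T)=0$. Thus $(v,\mu)$ solves \eqref{LS}, and it vanishes by Lemma \ref{lem:sep}.

\emph{Step 2: construction of $W$ and $\Phi$.} By Lemma \ref{lem:K}, the implicit function theorem and the compactness of minimizers, the penalized problem at $z_0$ has a unique and stable minimizer $W(z_0,y)$ for $y$ near $Y_0$. Choose $Y\supset Y_0$ bounded and open, with this property on $\overline Y$.

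We apply the implicit function theorem along the compact set $\{z_0\}\times\overline Y$. It gives $\cN$ and a smooth branch $W(z,y)$ of stable solutions, which are the only solutions in a fixed neighborhood of $W(z_0,y)$. By compactness, after shrinking $\cN$, every minimizer of the penalized problem lies in this neighborhood, and so equals $W(z,y)$. At probability measures the argument applies with any $s$, which proves the last assertion of the proposition.

With $W(z,y)=(u,m)$ and $z=(t,m(t))$, the cost of this minimizer is
$$
\Phi(z,y):=\la u(t),m(t)\ra+\int_t^T\big(F(m)-\la f(m),m\ra\big)dt'+G_y(m(T))-\la u(T),m(T)\ra.
$$
This expression is $C^\infty$ on $\cN\times Y$. Let $(v,\mu)$ be a derivative of $W$ with respect to the initial measure or to $y$. Then $\frac d{dt}\la v,m\ra=-\la\partial_mf(m)\mu,m\ra$. Differentiating $\Phi$, we therefore obtain
\begin{equation}\label{dPhi}
\partial_m\Phi=u(t),\qquad D_y\Phi=y-Pm(T).
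\end{equation}
For $t'\ge t$ close to $t$, $\Phi(t',m(t'),y)$ is the penalized cost of $(u,m)$ on $[t',T]$. The curve $m$ is $C^1$ in $H^{-s}$. Differentiating at $t'=t$ and using $L(x,-D_pH)=p\cdot D_pH-H$, we get $\partial_t\Phi=\cH(m,\bar u)$.

\emph{Step 3: proof of (ii).} The infimum over $y\in\R^k$ of the penalized values is $V(z)$. It is attained exactly at the terminal moments of the minimizers of $J$. By compactness these approach $Y_0$ as $z\to z_0$, so we may assume that they lie in $Y$. The bijection follows from (i).

For $\eta\in\R^k$, the pair $(v,\mu)=D_yW\eta$ is the only solution of the two equations of \eqref{LS} such that
\begin{equation}\label{DyW}
\mu(t)=0,\qquad v(T)=\partial_mg(\cdot,m(T))\mu(T)+\sum_j(P\mu(T)-\eta)_j\phi_j.
\end{equation}
By \eqref{dPhi}, $D^2_{yy}\Phi\,\eta=\eta-P\mu(T)$. Hence, at a minimum point, $D_yW$ maps the kernel of $D^2_{yy}\Phi$ onto the space of solutions of \eqref{LS}, with inverse $(v,\mu)\mapsto P\mu(T)$.

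\emph{Step 4: proof of (iii).} Suppose that $D\bar u(z,y)=D\bar u(z,y')$. By Proposition \ref{prop:UC}, the two solutions have the same $(Du,m)$ up to time $T$. Their terminal conditions give $\sum_j(y_j-y_j')D\phi_j=0$, so $y=y'$. In the same way, if $D_y(D\bar u)\eta=0$, then $(Dv,\mu)=0$, and \eqref{DyW} gives $\eta=0$.
\end{proof}

We recover in particular the regularity in $\cO$ which was proved, in the whole space, in \cite{CS}.

\begin{Corollary}\label{cor:O}
The set $\cO$ is open. In $\cO$ the maps $V$ and $U$ are smooth, $\partial_mV=U$, $\partial_tV=\cH(m,U)$, and $U$ solves the master equation
\begin{equation}\label{ME}
-\partial_tU-\Delta_xU+H(x,D_xU)-\partial_mU\big[\Delta m+\dive\big(mD_pH(\cdot,D_xU)\big)\big]=f(x,m).
\end{equation}
\end{Corollary}

\begin{proof}
If $z_0\in\cO$, then $Y_0$ is a single nondegenerate minimum point. For $z$ near $z_0$, the minimum point is the smooth solution $y(z)$ of $D_y\Phi=0$. So $V=\Phi(z,y(z))$ and $U=\bar u(z,y(z))$. Equation \eqref{ME} follows by differentiating $U(t,\cdot,m(t))=u(\cdot,t)$ along the minimizer at the initial time.
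\end{proof}

\section{Uniqueness and stability}\label{sec:main}

\subsection{Stability of unique minimizers}

\begin{Theorem}\label{thm:main}
Assume that the game is potential. In a neighborhood of $(0,T)\times\cP_+$ in $(0,T)\times\cP$, the complement of $\cO$ coincides with $\overline\Sigma$. Moreover, for every compact set $K\subset(0,T)\times\cP_+$, there is $C$ such that
\begin{equation}\label{apriori}
\|\partial_mU(z)\|_{\mathcal L(H^{-s}_0,H^{s+1})}\le C\Big(1+\frac1{\dist(z,\Sigma)}\Big)\qquad\forall z\in K\setminus\overline\Sigma.
\end{equation}
\end{Theorem}

The distance is $+\infty$ if $\Sigma$ is empty.

\begin{Corollary}
Let $z_0\in(0,T)\times\cP_+$. Assume that, at each $(t,m)$ near $z_0$ with $m$ a smooth positive density, $V(t,\cdot)$ has a derivative in every direction $\phi_j$. Then $V$ is smooth near $z_0$.
\end{Corollary}

\begin{proof}
Apply Proposition \ref{prop:env} at such a point $z$. For each minimum point $y$, the function $\Phi(\cdot,y)$ touches $V$ from above at $z$. So $\la\bar u(z,y),\phi_j\ra$ does not depend on $y$, and $y$ is unique by (iii). Thus $z_0\notin\overline\Sigma$.
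\end{proof}

We turn to the proof of Theorem \ref{thm:main}. Fix $z_0=(t_0,m_0)\in(0,T)\times\cP_+$ and use the notation of Proposition \ref{prop:env}. Choose $r>0$ such that $Y$ contains the closed $4r$-neighborhood of $Y_0$, and let $Y_1$ be the closed $2r$-neighborhood. After shrinking $\cN$, all minimum points of $\Phi(z,\cdot)$ are at distance less than $r$ from $Y_0$.

Fix $y_0\in Y_0$. For $|y-y_0|<r$ and $h\in(Y_1-y_0)\setminus\{0\}$, we set
$$
Q(z,y,h)=\frac{\Phi(z,y+h)-\Phi(z,y)-D_y\Phi(z,y)\cdot h}{|h|^2},\qquad \sigma(z,y)=\inf_hQ(z,y,h).
$$
The functions $Q$ and $D_zQ$ are bounded and Lipschitz in $(z,y)$ near $(z_0,y_0)$, uniformly in $h$. This follows from Taylor's formula for $|h|\le r$, and is clear for $|h|>r$. In particular $\sigma$ is Lipschitz.

The points $y+h$, together with $y$, cover the $r$-neighborhood of $Y_0$. So, if $z\in\cN\cap(\R\times\cP)$ and $D_y\Phi(z,y)=0$, then
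\begin{equation}\label{sigma}
\sigma(z,y)\ge0\iff y\text{ minimizes }\Phi(z,\cdot),\qquad\qquad \sigma(z,y)>0\ \Longrightarrow\ z\in\cO.
\end{equation}
For the second statement we used that $D^2_{yy}\Phi\ge2\sigma I_k$.

The next lemma says that $\sigma$ and $D_y\Phi$ can be moved independently by small changes of the initial condition. For $\psi\in C^\infty(\T^d)$ and $m\in\cP$, we write $\psi_m=(\psi-\la\psi,m\ra)m$.

\begin{Lemma}\label{lem:Theta}
There are $\psi^0,\dots,\psi^k\in C^\infty(\T^d)$ and $\kappa,\rho>0$ with the following property. For $z=(t,m)\in\R\times\cP$ near $z_0$, $y$ near $y_0$, and $a$ in the closed ball $\overline B_\rho$ of $\R^{1+k}$, set
$$
z[a]=\Big(t+a_0,\ m+\sum_{j=0}^ka_j\psi^j_m\Big),\qquad \Theta_{z,y}(a)=\big(\sigma(z[a],y),\,D_y\Phi(z[a],y)\big)\in\R^{1+k}.
$$
Then $z[a]\in(0,T)\times\cP$, and
\begin{equation}\label{colip}
|\Theta_{z,y}(a)-\Theta_{z,y}(a')|\ge\kappa|a-a'|.
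\end{equation}
Consequently, $\Theta_{z,y}$ is open on $B_\rho$, and $\Theta_{z,y}(B_\rho)$ contains the open ball of center $\Theta_{z,y}(0)$ and radius $\kappa\rho$.
\end{Lemma}

\begin{proof}
Write $\bar u_y=\bar u(z_0,y)$. The initial velocity of the minimizer $W(z_0,y_0)$ is
$$
b=\big(1,\ \Delta m_0+\dive(m_0D_pH(\cdot,D\bar u_{y_0}))\big)\in\R\times H^{-s}_0.
$$
By Proposition \ref{prop:env}(i), for $y\in Y_1$,
\begin{align*}
\big(D_z\Phi(z_0,y)-D_z\Phi(z_0,y_0)\big)b&=\int\big[H(x,D\bar u_y)-H(x,D\bar u_{y_0})-D_pH(x,D\bar u_{y_0})\cdot D(\bar u_y-\bar u_{y_0})\big]dm_0\\
&\ge C^{-1}\int|D\bar u_y-D\bar u_{y_0}|^2dm_0\ \ge\ c|y-y_0|^2.
\end{align*}
The last inequality holds for some $c>0$ because $Y_1$ is compact and because, $m_0$ having full support, $y\mapsto D\bar u_y$ is an injective immersion into $L^2(m_0)$. The left-hand side is thus minimal at $y=y_0$, and we obtain
$$
D_zD_y\Phi(z_0,y_0)b=0,\qquad D_zQ(z_0,y_0,h)b\ge c\quad\forall h.
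$$

The measures $\psi_{m_0}$ form a dense subspace of $H^{-s}_0$. Indeed, a function in $H^s$ which annihilates them is constant $m_0$-almost everywhere, hence constant. The map
$$
e\mapsto D_zD_y\Phi(z_0,y_0)(0,e)=\big(\la\partial_{y_j}\bar u(z_0,y_0),e\ra\big)_{j\le k}
$$
sends $H^{-s}_0$ onto $\R^k$ by (iii). It therefore sends this dense subspace onto $\R^k$. We choose $\psi^1,\dots,\psi^k$ so that the $\psi^j_{m_0}$ are sent to the canonical basis. Next we approximate $b$ by a vector $e_0=(1,\psi^0_{m_0})$, and correct $\psi^0$ by a small combination of $\psi^1,\dots,\psi^k$. In this way,
$$
D_zD_y\Phi(z_0,y_0)e_0=0,\qquad D_zQ(z_0,y_0,h)e_0\ge c/2\quad\forall h.
$$

Write $a=(a_0,\bar a)$. The maps $m\mapsto\psi^j_m$ are continuous from $\cP$ to $H^{-s}$. Given $\ep>0$, we can thus take $\rho$ and the neighborhoods so small that the following holds.
\begin{itemize}
\item The density of the second component of $z[a]$ with respect to $m$ is at least $1/2$.
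\item The derivative of $a\mapsto D_y\Phi(z[a],y)$ is within $\ep$ of the projection $a\mapsto\bar a$.
\item For all $h$, $\partial_{a_0}Q(z[a],y,h)\ge c/4$ and $|D_{\bar a}Q(z[a],y,h)|\le C$, with $C$ independent of $\ep$.
\end{itemize}
Let $a_0\ge a_0'$, and let $\delta$ be the left-hand side of \eqref{colip}. The second point gives $|\bar a-\bar a'|\le\delta+\ep|a-a'|$. The third gives, after taking the infimum over $h$, $\frac c4(a_0-a_0')\le\delta+C|\bar a-\bar a'|$. For $\ep$ small, \eqref{colip} follows.

By invariance of domain, $\Theta_{z,y}$ is open on $B_\rho$. The image of $\partial B_\rho$ does not meet the open ball of center $\Theta_{z,y}(0)$ and radius $\kappa\rho$. By connectedness, this ball is contained in $\Theta_{z,y}(B_\rho)$.
\end{proof}

\begin{Lemma}\label{lem:zero}
In Lemma \ref{lem:Theta}, assume that $m$ has a smooth positive density, $a\in B_\rho$ and $\Theta_{z,y}(a)=0$. Then $z[a]\in\overline\Sigma$.
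\end{Lemma}

\begin{proof}
All the measures in $z[a']$ have smooth positive densities. Suppose that $z[a]\notin\overline\Sigma$. Then, for $a'$ near $a$, the function $\Phi(z[a'],\cdot)$ has a single minimum point $y(a')$. This point depends continuously on $a'$, and $y(a)=y$ by \eqref{sigma}.

Since the derivative of $D_y\Phi$ in $\bar a$ is invertible, the set
$$
\Lambda=\{(a',y'):\ D_y\Phi(z[a'],y')=0\}
$$
is a manifold of dimension $k+1$ near $(a,y)$. The map $a'\mapsto(a',y(a'))$ is continuous and injective, from an open subset of $\R^{1+k}$ into $\Lambda$. By invariance of domain, its image is a neighborhood of $(a,y)$ in $\Lambda$. Therefore $\sigma(z[a'],y')\ge0$ for all $(a',y')\in\Lambda$ near $(a,y)$.

But $\Theta_{z,y}$ is open. So there are points $a'$ arbitrarily close to $a$ with $D_y\Phi(z[a'],y)=0$ and $\sigma(z[a'],y)<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
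Let $z\in\R\times\cP$ be near $z_0$, and let $y$ be a minimum point of $\Phi(z,\cdot)$ near $y_0$. Then $\Theta_{z,y}(0)=(\sigma(z,y),0)$ with $\sigma(z,y)\ge0$.

Suppose that $\sigma(z,y)<\kappa\rho$, and approximate $z$ by points $z_n$ with smooth positive densities. For large $n$, Lemma \ref{lem:Theta} gives $a_n$ such that $\Theta_{z_n,y}(a_n)=0$ and $\kappa|a_n|\le|\Theta_{z_n,y}(0)|$. By Lemma \ref{lem:zero}, $z_n[a_n]\in\overline\Sigma$. The distance from $z_n$ to $z_n[a_n]$ is at most $C|a_n|$. Letting $n\to\infty$, we get $\dist(z,\Sigma)\le C\sigma(z,y)$. So, in all cases,
\begin{equation}\label{gap}
\sigma(z,y)\ge C^{-1}\min\{1,\dist(z,\Sigma)\}.
\end{equation}

Finitely many of the neighborhoods of the points $y_0$ cover $Y_0$. They contain all the minimum points when $z$ is close to $z_0$. By \eqref{sigma} and \eqref{gap}, every $z\notin\overline\Sigma$ near $z_0$ belongs to $\cO$. Conversely, $\cO$ is open and disjoint from $\Sigma$. This proves the first assertion.

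Finally, in $\cO$ we have
$$
\partial_mU=\partial_m\bar u-D_y\bar u\,(D^2_{yy}\Phi)^{-1}\partial_mD_y\Phi,\qquad D^2_{yy}\Phi\ge2\sigma I_k.
$$
So \eqref{gap} gives \eqref{apriori} near $z_0$, and we conclude by covering $K$.
\end{proof}

\subsection{Two examples of unique but unstable solutions}

In both examples, $H(x,p)=|p|^2/2$, $f=0$ and
$$
g(x,m)=-2\sum_{i=1}^dA_i(m)\phi(x_i),\qquad \phi\in C^\infty(\T).
$$
Let $\tau=T-t_0$ and $u(T)=-2\sum_ia_i\phi(x_i)$. By the Hopf--Cole transform, a player starting from $x$ has independent coordinates at time $T$. The law of the $i$-th one is the heat kernel at time $\tau$ centered at $x_i$, weighted by $e^{a_i\phi}$ and normalized. We write $\E_{\tau,x_i,a_i}$ and $\Var_{\tau,x_i,a_i}$ for the corresponding mean and variance. The derivative in $a_i$ of the mean of a function is its covariance with $\phi$.

Let $m^a$ be the resulting terminal distribution. The solutions of \eqref{MFG} correspond to the zeros of $Z(a)=a-A(m^a)$. A solution is stable exactly when $DZ(a)$ is invertible.

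\begin{Proposition}
There is a potential game on $\T^1$ such that \eqref{MFG} has a unique solution for every initial condition, and the solution starting from some $(t_0,\delta_{x_0})$, with $t_0\in(0,T)$, is unstable.
\end{Proposition}

\begin{proof}
Take $0\le\phi\le1$, equal to $1$ on $[0,\ep]$ and supported in $[-\ep^2,\ep+\ep^2]$. Let $\nu(a)=\sup_{\tau,x}\Var_{\tau,x,a}(\phi)$, a bounded positive Lipschitz function. The variance tends to $0$ as $\tau\to0$, and to a continuous function $\nu_\infty(a)$ as $\tau\to\infty$, uniformly in $x$. We have $\nu_\infty(0)\le2\ep$, while $\Var_{\ep^3,0,0}(\phi)\to1/4$ as $\ep\to0$. We fix $\ep$ such that $\nu(0)>\nu_\infty(0)$.

For $K$ large, $\nu(a)-Ka^2$ is maximal at a point $a_0$ close to $0$. So $\nu(a_0)>\nu_\infty(a_0)$, and the supremum $\nu(a_0)$ is attained at some $(\tau_0,x_0)$. We take $T>\tau_0$. The function
$$
\omega(a)=\nu(a_0)+K(a^2-a_0^2)+(a-a_0)^2
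$$
satisfies $\omega\ge\nu$, with equality only at $a_0$. Let $\Omega$ be the primitive of $\omega$ with $\Omega(a_0)=\E_{\tau_0,x_0,a_0}\phi$. We set $G(m)=-2\Psi(\la\phi,m\ra)$, where $\Psi'=\Omega^{-1}$. The equilibria are the zeros of
$$
a\mapsto\Omega(a)-\int\E_{\tau,x,a}\phi\,dm_0(x).
$$
This function is strictly increasing and onto. For $\tau=\tau_0$ and $m_0=\delta_{x_0}$, it vanishes at $a_0$ together with its derivative.
\end{proof}

\begin{Proposition}\label{prop:ex2}
For every $t_0\in(0,T)$, there is a nonpotential game on $\T^2$ such that \eqref{MFG} has a unique solution for every initial condition, and the solution starting from the uniform density at time $t_0$ is unstable.
\end{Proposition}

\begin{proof}
Let $\phi(x)=\cos2\pi x$, $c(\tau)=(1-e^{-8\pi^2\tau})/2$, $\tau_0=T-t_0$ and $\beta=1/c(\tau_0)$. Let $\chi$ be smooth and nondecreasing on $[0,\infty)$, with $\chi(q)=q$ near $0$ and $\chi=1$ on $[1,\infty)$. For parameters $r>0$ and $\delta\in(0,1)$, we set
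$$
y_i=\la\phi(x_i),m\ra,\qquad w_i=\la\phi(x_i)^2,m\ra-\tfrac12,\qquad q=\delta^{-2}|y|^2+|w|^2,\qquad \rho=\chi(q),
$$
$$
A_1=\beta(1-\rho)y_1-\delta^{-1}y_2,\qquad A_2=\beta(1-\rho)y_2+r\rho y_1.
$$
All the constants below are independent of $\delta$, of $\tau\in(0,T]$ and of $m_0$.

At $m=m^a$, the quantities $y_i$ and $w_i$ depend on $a$ only through $a_i$, and
$$
\partial_{a_i}y_i=C_i:=\int\Var_{\tau,x_i,a_i}(\phi)\,dm_0>0,\qquad |\partial_{a_i}w_i|\le2C_i.
$$
An explicit computation gives $C_i=c(\tau)+(1-e^{8\pi^2\tau})w_i$ when $a=0$. Hence, in general,
\begin{equation}\label{Ci}
|C_i-c(\tau)|\le C(|a|+|w|).
\end{equation}
Set $\rho_i=C_i^{-1}\partial_{a_i}\rho=\chi'(q)(2\delta^{-2}y_i+O(|w_i|))$. Since $q\chi'(q)\le C\rho$, we have $|y_j\rho_i|\le C\rho$ and $y_1\rho_1\ge-C\delta\rho$. The matrix $M=DZ\,\mathrm{diag}(C_1^{-1},C_2^{-1})$ therefore satisfies
$$
M_{ii}=C_i^{-1}-\beta+O(\rho),\qquad M_{12}=\delta^{-1}+O(\rho),\qquad -M_{21}=r\rho+ry_1\rho_1-\beta y_2\rho_1.
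$$
We fix $r$ large. Then, for $\delta$ small, $-M_{21}\ge\rho$ and $\det M\ge M_{11}M_{22}+\rho/(2\delta)$.

We claim that $M_{11}M_{22}\ge-C\rho$ at every zero of $Z$. If $q\ge1$, then $M_{ii}=C_i^{-1}>0$. If $q<1$, then $|a|+|w|\le C\sqrt q\le C\sqrt\rho$. Suppose in this case that $M_{11}M_{22}<0$. Then one of the $C_i$ is bounded below. Since $a$ is bounded, $\tau$ is bounded below, and so are both $C_i$. By \eqref{Ci}, $|M_{11}-M_{22}|\le C\sqrt\rho$, and the claim follows.

Thus, for $\delta$ small, $\det M>0$ at every zero with $\rho>0$. At a zero with $\rho=0$, we have $a=0$, $y=w=0$ and $\det M=(c(\tau)^{-1}-\beta)^2$. This is positive unless $\tau=\tau_0$.

The map $Z$ is a bounded perturbation of the identity, so it has degree one. It thus has exactly one zero, except possibly when $\tau=\tau_0$ and $y=w=0$ at $a=0$. In that case, $a=0$ is a zero for every $\tau$. Any other zero at $\tau_0$ would be nondegenerate, and would persist for nearby $\tau$, contradicting uniqueness there. So uniqueness always holds.

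For $\tau=\tau_0$ and the uniform density, the zero $a=0$ is degenerate. By Theorem \ref{thm:main}, the game cannot be potential.
\end{proof}

\section{Reduction to a finite dimensional problem}\label{sec:red}

Let $E_n$ be the space of real trigonometric polynomials of degree at most $n$ with zero mean. We endow it with the $L^2$ scalar product and denote by $\Pi_n$ the orthogonal projection on it. For $c\in(0,1)$, let $\cP_c=\{m\in\cP:\ m\ge c\,dx\}$, a compact subset of $\cP_+$. The restriction of $\cH(m,\cdot)$ to $E_n$ is the Galerkin Hamiltonian of the problem. The next result says that a small correction makes the Galerkin equation exact.

\begin{Theorem}\label{thm:red}
Assume that the game is potential. Let $I\subset(0,T)$ be a compact interval and $c\in(0,1)$. There are an integer $n_0$ and, for $n\ge n_0$, smooth functions $R_n(t,m,q)$ on $I\times\cP_c\times E_n$, with the following properties.
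\begin{itemize}
\item[(i)] $R_n$ depends on $q$ only through $\Pi_{n_0}q$. For every $j$,
$$
|R_n|+|D_qR_n|+|D^2_{qq}R_n|\le C_jn^{-j}.
$$
The function $\cH(m,q)+R_n(t,m,q)$ is uniformly convex in $q\in E_n$.
\item[(ii)] Let $t_*$ be interior to $I$, and let $m_*\in\cP_{c'}$ for some $c'>c$. For small $\xi\in E_n$, set
$$
h(t,\xi,q)=\cH(m_*+\xi,q)+R_n(t,m_*+\xi,q),\qquad \ell(t,\xi,a)=\sup_{q\in E_n}\{-a\cdot q-h(t,\xi,q)\}.
$$
There are a closed ball $B\subset E_n$ centered at $0$, a time $t_1>t_*$ and $\gamma\in C^\infty(E_n)$ such that, for $(t,\xi)$ near $(t_*,0)$,
\begin{equation}\label{Bolza}
V(t,m_*+\xi)=\min\Big\{\int_t^{t_1}\ell(r,\zeta,\dot\zeta)\,dr+\gamma(\zeta(t_1)):\ \zeta\in W^{1,1}([t,t_1];B),\ \zeta(t)=\xi\Big\}.
\end{equation}
In particular, $v(t,\xi)=V(t,m_*+\xi)$ is a viscosity solution of $-\partial_tv+h(t,\xi,D_\xi v)=0$ there.
\item[(iii)] The optimal arcs in \eqref{Bolza} stay in the interior of $B$. They are in bijection with the minimizers of $J$ from $(t,m_*+\xi)$. A minimizer is stable if and only if $(t,\xi)$ is not conjugate along the corresponding arc.
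\end{itemize}
\end{Theorem}

As usual, the extremals of \eqref{Bolza} are the solutions of $\dot\zeta=-D_qh$, $\dot q=D_\xi h$, $q(t_1)=D\gamma(\zeta(t_1))$. The point $(t,\zeta(t))$ is conjugate if the map $\zeta(t_1)\mapsto\zeta(t)$ has a singular derivative.

The local theory of smooth Bolza problems \cite[Chapter 6]{CaSi} therefore applies to $V$ on these slices. Note that $R_n$ is not explicit and depends on $G$. Also, the arcs $\zeta$ are not the projections of the optimal flows, whose high modes do move.

\begin{proof}
\emph{Step 1: a local correction.} We apply Proposition \ref{prop:env} at $z_0\in I\times\cP_c$. The integer $k$ is the same for all $z_0$. Let $Y_1\subset Y_2\subset Y$ be compact neighborhoods of $Y_0$, with $Y_1$ in the interior of $Y_2$.

Modulo constants, the map $y\mapsto\bar u(z_0,y)$ is an injective immersion, and it is the local $C^1$ limit of the maps $y\mapsto\Pi_n\bar u(z_0,y)$. So, for $n_0$ large, $y\mapsto\Pi_{n_0}\bar u(z_0,y)$ is an embedding near $Y_2$. A tubular neighborhood provides a smooth left inverse $\pi$ of this embedding. For $z$ near $z_0$, the map $y\mapsto\pi(\Pi_{n_0}\bar u(z,y))$ is $C^1$-close to the identity, and we compose $\pi$ with its inverse. This gives a smooth map $\mathbf y(z,q)\in Y_2$, defined for $z$ near $z_0$ and $q$ near the compact set $S=\Pi_{n_0}\bar u(z_0,Y_1)$, such that
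$$
\mathbf y(z,\Pi_{n_0}\bar u(z,y))=y\qquad\forall y\in Y_1.
$$
Let $\chi$ be a smooth cutoff, supported in the domain of $\mathbf y(z,\cdot)$ and equal to $1$ near $S$. For $n\ge n_0$ and $z=(t,m)$, we set
$$
r_n(z,y)=\cH(m,\bar u(z,y))-\cH(m,\Pi_n\bar u(z,y)),\qquad R_n^{z_0}(z,q)=\chi(\Pi_{n_0}q)\,r_n\big(z,\mathbf y(z,\Pi_{n_0}q)\big).
$$
By Proposition \ref{prop:env}(i), for $z\in\R\times\cP$ near $z_0$ and $y\in Y_1$,
\begin{equation}\label{closure}
\partial_t\Phi(z,y)=\cH(m,\Pi_n\bar u(z,y))+R^{z_0}_n(z,\Pi_n\bar u(z,y)).
\end{equation}
The function $\cH$ is unchanged when a constant is added to $q$. Moreover, $\bar u$ and its $y$-derivatives are locally bounded in every $H^r$. So $r_n$ and its first two $y$-derivatives are $O(n^{-j})$ for every $j$. The same is true of $R_n^{z_0}$ and its first two $q$-derivatives, since $\chi$ and $\mathbf y$ do not depend on $n$.

\emph{Step 2: proof of (i).} We shrink the neighborhood of each $z_0$ so that, for $z$ in it, all minimum points of $\Phi(z,\cdot)$ are interior to $Y_1$. We cover $I\times\cP_c$ by finitely many of these neighborhoods, with centers $z_i$, and let $n_0$ be the largest of the corresponding integers. With a subordinate smooth partition of unity $(\theta_i)$ in $\R\times H^{-s}$, we define
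$$
R_n(z,q)=\sum_i\theta_i(z)R_n^{z_i}(z,q).
$$
For $m\in\cP_c$ and $\eta\in E_n$, we have $D^2_{qq}\cH(m,q)(\eta,\eta)\ge cC^{-1}\|D\eta\|_{L^2}^2$, with a constant independent of $n$. So (i) holds after increasing $n_0$.

At probability measures, $\Phi$ and $W$ are the value and the minimizer of the penalized problem. They do not depend on the chart. So, near $z_*=(t_*,m_*)$ and for $y$ near the set $Y_0^*$ of minimum points at $z_*$, identity \eqref{closure} holds with $R_n$ in place of $R_n^{z_0}$.

\emph{Step 3: proof of (ii).} Let $\varphi(t,\xi,y)=\Phi(t,m_*+\xi,y)$, so that $D_\xi\varphi=\Pi_n\bar u$. We can choose $B$ and a compact neighborhood $Y_*$ of $Y_0^*$ with the following properties, for $t$ near $t_*$ and $\xi\in B$. The minimum points of $\varphi(t,\xi,\cdot)$ are interior to $Y_*$, and, for $y,y'\in Y_*$,
\begin{equation}\label{HJphi}
\partial_t\varphi=h(t,\xi,D_\xi\varphi),\qquad |D_\xi\varphi(t,\xi,y)-D_\xi\varphi(t,\xi,y')|\ge\kappa|y-y'|,
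\end{equation}
with $\kappa>0$. Let $\zeta_y$ be the solution of $\dot\zeta=-D_qh(r,\zeta,D_\xi\varphi(r,\zeta,y))$, $\zeta(t)=\xi$. We fix $t_1>t_*$ so close to $t_*$ that these arcs stay in the interior of $B$ up to time $t_1$, for $(t,\xi)$ near $(t_*,0)$.

Write $q=D_\xi\varphi(r,\zeta_y,y)$ and $q'=D_\xi\varphi(r,\zeta_y,y')$. By \eqref{HJphi} and uniform convexity,
$$
\frac d{dr}\big[\varphi(r,\zeta_y,y')-\varphi(r,\zeta_y,y)\big]=h(q')-h(q)-D_qh(q)\cdot(q'-q)\ge\kappa'|y-y'|^2,
$$
with $\kappa'>0$. So, if $y$ is a minimum point at $(t,\xi)$, it is the only minimum point at $(t_1,\zeta_y(t_1))$, and it is nondegenerate there. Hence $v(t_1,\cdot)$ is smooth near the compact set $X_1$ of the endpoints of the arcs $\zeta_y$, $y\in Y_0^*$, issued from $(t_*,0)$. We choose a smooth $\gamma$ such that $\gamma\ge v(t_1,\cdot)$ on $B$, with equality near $X_1$.

Let $\zeta$ be any admissible arc, and let $y$ be a minimum point at $(t_1,\zeta(t_1))$. By \eqref{HJphi} and the definition of $\ell$,
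$$
v(t,\xi)\le\varphi(t,\xi,y)\le\int_t^{t_1}\ell(r,\zeta,\dot\zeta)\,dr+\varphi(t_1,\zeta(t_1),y)\le\int_t^{t_1}\ell(r,\zeta,\dot\zeta)\,dr+\gamma(\zeta(t_1)).
$$
Equality throughout forces $y$ to be a minimum point at $(t,\xi)$, and $\zeta=\zeta_y$. Conversely, for $(t,\xi)$ near $(t_*,0)$, these arcs end near $X_1$ and give equality. This proves \eqref{Bolza}. The equation for $v$ follows by dynamic programming.

\emph{Step 4: proof of (iii).} Distinct minimum points give arcs with distinct endpoints. With Proposition \ref{prop:env}(ii), this gives the bijection.

Differentiating the equation in \eqref{HJphi} with respect to $\xi$ shows that $(\zeta_y,D_\xi\varphi)$ solves the Hamiltonian system. Differentiating it with respect to $y$ shows that $D_y\varphi(r,\zeta_y(r),y)$ is constant in $r$. Let
$$
\Lambda_r=\{(\xi,y):\ D_y\varphi(r,\xi,y)=0\}.
$$
This is a manifold of dimension $\dim E_n$, because $D_\xi D_y\varphi$ is onto. The flow $(\xi,y)\mapsto(\zeta_y(t_1),y)$ is a local diffeomorphism from $\Lambda_t$ to $\Lambda_{t_1}$. Near the endpoint of an optimal arc, $\Lambda_{t_1}$ is a graph over $E_n$, and $D_\xi\varphi=D\gamma$ on it.

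So the map $\zeta(t_1)\mapsto\zeta(t)$ along extremals is a local diffeomorphism onto $\Lambda_t$, followed by the projection $\Lambda_t\to E_n$. Its derivative is singular if and only if some vector $(0,\eta)\neq0$ is tangent to $\Lambda_t$. This means that $D^2_{yy}\varphi$ is singular, and we conclude by Proposition \ref{prop:env}(ii).
\end{proof}

\section{Application to the master equation and to the convergence problem}\label{sec:app}

By a \emph{classical solution of the master equation near $\cP_+$} we mean a map $U$ with values in $C^2(\T^d)$ which satisfies the following conditions.
\begin{itemize}
\item It is defined on an open subset of $(0,T)\times\cP$ containing $(0,T)\times\cP_+$, is locally the restriction of a $C^1$ map on $\R\times H^{-s}$, and solves \eqref{ME}.
\item For each $\delta>0$ and each compact $K\subset\cP_+$, the maps $U$ and $\partial_mU$ are bounded on $[\delta,T)\times K$, and $U\to g$ uniformly on $\T^d\times K$ as $t\to T$.
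\end{itemize}

\begin{Theorem}\label{thm:equiv}
For a potential game, the following statements are equivalent.
\begin{itemize}
\item[(a)] $J$ has a unique minimizer for every $t_0\in(0,T)$ and every smooth positive density $m_0$.
\item[(b)] System \eqref{MFG} has a unique solution for every $(t_0,m_0)\in(0,T)\times\cP_+$.
\item[(c)] All solutions of \eqref{MFG} with $(t_0,m_0)\in(0,T)\times\cP_+$ are stable.
\item[(d)] The master equation has a classical solution near $\cP_+$.
\end{itemize}
If they hold, there is a smooth such solution, and every solution of \eqref{MFG}, from any initial condition in $[0,T)\times\cP$, minimizes $J$.
\end{Theorem}

We now describe the $N$-player game. Let $\mathbb A\subset\R^d$ be a closed ball which contains the values of $-D_pH(x,Du)$ for all solutions of \eqref{MFG}. We view the data as periodic functions on $\R^d$. Player $i$ controls
$$
dX^i_t=\alpha^i_t\,dt+\sqrt2\,dB^i_t,
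$$
where the $B^i$ are independent Brownian motions, and the $X^i_0$ are independent with a common law whose projection on $\T^d$ is $m_0$. The control $\alpha^i$ is a nonanticipative $\mathbb A$-valued function of the paths of all the players. The cost of player $i$ is
$$
\E\Big[\int_0^T\big(L(X^i_t,\alpha^i_t)+f(X^i_t,m^N_t)\big)dt+g(X^i_T,m^N_T)\Big],
$$
where $m^N_t$ is the empirical measure of the players, projected on $\T^d$.

\begin{Theorem}\label{thm:nash}
Assume that the game is potential and satisfies (a). Let $m_0\in\cP$, and consider any sequence of closed-loop $\ep_N$-Nash equilibria with $\ep_N\to0$. Then $(m^N)$ is tight in $C([0,T];\cP)$, and every limit law is carried by the flows of the minimizers of $J$ from $(0,m_0)$.

In particular, if \eqref{MFG} has a unique solution for every initial condition in $[0,T)\times\cP$, then $m^N$ converges in probability to the solution starting from $(0,m_0)$.
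\end{Theorem}

We rely on the following notion \cite[Definition 2.5]{La}. A \emph{weak equilibrium} on $[t_0,T]$ consists of a continuous random flow $\mu$ of probability measures on $\R^d$ and of an $\mathbb A$-valued control $\alpha^*(t,x,\mu)$, nonanticipative in $\mu$, such that:
\begin{itemize}
\item the initial state, the Brownian motion $B$ and $\mu$ are independent;
\item $\alpha^*$ is optimal against $\mu$ among controls of the same form;
\item $\mu_t$ is the conditional law of the optimal state $X^*_t$ given $(\mu_r)_{r\le t}$.
\end{itemize}
The state equations have unique strong solutions \cite[Remark 2.6]{La}. So $\mu_t$ is also the law of $X^*_t$ given the whole flow $\mu$.

Theorem 2.7 of \cite{La} states that the empirical flows of closed-loop $\ep_N$-Nash equilibria are tight, and that their limits in law are weak equilibria. It requires a compact convex control set, bounded continuous data, and a convexity condition which holds when the drift is affine and the cost is convex in the control. These conditions are satisfied here.

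\begin{Lemma}\label{lem:verif}
Let $U$ be a classical solution of the master equation near $\cP_+$, and set $\hat\alpha=-D_pH(x,D_xU)$. Let $(\mu,\alpha^*)$ be a weak equilibrium on $[t_0,T]$, and let $m_t$ be the projection of $\mu_t$ on $\T^d$. Assume that $\hat\alpha(t,\cdot,m_t)$ takes its values in $\mathbb A$. Then, almost surely, $\alpha^*(t,X^*_t,\mu)=\hat\alpha(t,X^*_t,m_t)$ for a.e. $t$.
\end{Lemma}

\begin{proof}
Fix $t_1>t_0$. Given $\mu$, the process $X^*$ is a diffusion with bounded drift. By Girsanov's theorem and the Cauchy--Schwarz inequality, $m_t(S)\ge c|S|^2$ for all closed balls $S\subset\T^d$ and all $t\ge t_1$, with $c>0$ deterministic. These inequalities define a compact subset of $\cP_+$. So $U$ and $\partial_mU$ are bounded along $m_t$ on $[t_1,T)$ by a deterministic constant.

The flow $m$ is Lipschitz in $H^{-s}$ and solves
$$
\partial_tm=\Delta m-\dive(m\hat\alpha)-\dive(j_t),
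$$
where $j_t$ is the projection on $\T^d$ of the vector measure $(\alpha^*-\hat\alpha)\mu_t$. We set
$$
e_t(x)=-\partial_mU(t,x,m_t)[\dive(j_t)],\qquad \delta_t^2=\int|\alpha^*-\hat\alpha|^2d\mu_t.
$$
Then $e_t$ is $C\delta_t$-Lipschitz in $x$.

Let $r\ge t_1$, and let $\alpha$ be a control with state $X$. By It\^o's formula and \eqref{ME}, its cost on $[r,T]$ equals
$$
\E\,U(r,X_r,m_r)+\E\int_r^T\Big(L(X_t,\alpha_t)+\alpha_t\cdot D_xU+H(X_t,D_xU)+e_t(X_t)\Big)dt.
$$
The sum of the first three terms in the integral is at least $C^{-1}|\alpha_t-\hat\alpha|^2$, and it vanishes when $\alpha_t=\hat\alpha$.

We compare $\alpha^*$ with the control equal to $\alpha^*$ before time $r$ and to $\hat\alpha$ afterwards. Let $X$ be the state of the latter. Since $\hat\alpha$ is Lipschitz in $x$, Gronwall's lemma gives $\E[\,|X_t-X^*_t|\mid\mu]\le C\int_r^t\delta_{t'}dt'$. The optimality of $\alpha^*$ therefore yields
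$$
\E\int_r^T\delta_t^2\,dt\le C\,\E\int_r^T|e_t(X_t)-e_t(X^*_t)|\,dt\le C\,\E\int_r^T\delta_t\int_r^t\delta_{t'}\,dt'\,dt.
$$
If $\delta$ vanishes a.e. on $[r',T]$, the right-hand side is at most $C(r'-r)\E\int_r^{r'}\delta_t^2dt$. So $\delta$ also vanishes a.e. on $[r,r']$ when $C(r'-r)<1$. Starting from $r'=T$, we reach $t_1$ in finitely many steps, and $t_1>t_0$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:equiv} and \ref{thm:nash}]
Assume (a). Then $\Sigma$ is empty, and Theorem \ref{thm:main} gives $(0,T)\times\cP_+\subset\cO$. By Corollary \ref{cor:O}, $U$ is a smooth solution of \eqref{ME} in $\cO$. The conditions near $T$ follow from \eqref{short} and from the uniform bounds on solutions. So (d) holds, and $\hat\alpha$ takes its values in $\mathbb A$.

Consider a weak equilibrium starting from $(t_0,m_0)\in[0,T)\times\cP$. By Lemma \ref{lem:verif}, its projected flow almost surely solves $\partial_tm=\Delta m-\dive(m\hat\alpha)$. Corollary \ref{cor:O} then gives, on $(t_0,T)$,
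$$
\frac d{dt}V(t,m_t)=\cH(m_t,U)+\int(\Delta_xU+\hat\alpha\cdot D_xU)\,dm_t=-\int L(x,\hat\alpha)\,dm_t-F(m_t).
$$
Since $V$ is continuous up to $t_0$ and $T$, the flow $m$ is almost surely that of a minimizer. Together with Lacker's theorem, this proves Theorem \ref{thm:nash}.

A solution of \eqref{MFG} defines a weak equilibrium with deterministic flow, so it is a minimizer. As $(0,T)\times\cP_+\subset\cO$, we obtain (b), (c) and the last assertion of Theorem \ref{thm:equiv}.

It remains to prove the converse implications. Clearly (b) implies (a).

Assume (c). By Lemma \ref{lem:K} and the implicit function theorem, the number of solutions is finite and locally constant on the connected set $(0,T)\times\cP_+$. It equals one for $t_0$ close to $T$. So (b) holds.

Finally, assume (d). Let $(u,m)$ solve \eqref{MFG} with $(t_0,m_0)\in(0,T)\times\cP_+$. Its trajectory is a compact subset of $\cP_+$, so $\hat\alpha$ is bounded along it, and Lemma \ref{lem:verif} applies with a large enough ball $\mathbb A$. By continuity and the strict convexity of $H$, we get $Du(\cdot,t)=D_xU(t,\cdot,m(t))$ on $[t_0,T)$. All solutions from $(t_0,m_0)$ thus have the same $Du(\cdot,t_0)$. By Proposition \ref{prop:UC} they coincide, and (b) holds.
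\end{proof}

\section{Appendix}

The following result is a Hilbert space version of \cite[Theorem 6.1]{BC}. The proof is that of Lions and Malgrange \cite{LM}. We include it because we need it in negative Sobolev spaces and in both directions of time.

\begin{Theorem}\label{thm:UC}
Let $\cA$ be a self-adjoint operator, with no sign condition, on a real Hilbert space $X$. Let $w\in C^1([a,b];X)\cap C([a,b];D(\cA))$ satisfy
$$
\|w'+\cA w\|^2\le C_0\|(1+|\cA|)^{1/2}w\|^2.
$$
If $w(a)=0$ or $w(b)=0$, then $w=0$.
\end{Theorem}

\begin{proof}
Reversing time changes $\cA$ into $-\cA$, so we may assume that $a=0$ and $w(0)=0$. It is enough to show that $w=0$ on $[0,\delta/2]$ whenever $\delta\le\min\{b,1/(8C_0)\}$, and to iterate.

Let $\theta$ be a smooth cutoff, equal to $1$ on $[0,\delta/2]$ and to $0$ near $\delta$. Set $\varphi(t)=\kappa(t-\delta)^2/2$ and $Z=e^\varphi\theta w$. Then $Z(0)=Z(\delta)=0$, and
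$$
Z'+(\cA-\varphi')Z=e^\varphi\big(\theta(w'+\cA w)+\theta'w\big).
$$
An integration by parts gives $2\int_0^\delta(Z',(\cA-\varphi')Z)=\kappa\int_0^\delta\|Z\|^2$. Therefore
$$
\int_0^\delta\Big(\|(\cA-\varphi')Z\|^2+\kappa\|Z\|^2\Big)\le2C_0\int_0^\delta\|(1+|\cA|)^{1/2}Z\|^2+2\int_0^\delta e^{2\varphi}\theta'^2\|w\|^2.
$$
For $\kappa$ large and all $\lambda\in\R$,
$$
1+|\lambda|\le1+\delta^{-1}+\delta(\lambda-\varphi')^2+\kappa\delta\le2\delta\big((\lambda-\varphi')^2+\kappa\big).
$$
By the spectral theorem, the first term on the right-hand side can be absorbed. Since $\varphi$ is decreasing and $\theta'$ vanishes on $[0,\delta/2]$, we obtain
$$
\kappa\int_0^{\delta/2}\|w\|^2\le4\int_{\delta/2}^\delta\theta'^2\|w\|^2.
$$
We conclude by letting $\kappa\to\infty$.
\end{proof}

\end{document}
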